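# QuietTraX: The Cost of Hiding Queries under Shared Per-Record Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-record privacy budgets allow a query on one part of a database to leave the other parts fully usable. UniTraX (Munz et al.) achieves this without silently dropping records, but its budget decisions tell every analyst what the others have asked.

This paper determines the cost of closing this channel, up to constants in the exponent. We consider $m$ online counting queries on arbitrary subsets of a domain of $N$ points. Each single query must be $(\varepsilon,\delta)$-differentially private towards all other analysts, with constant $\varepsilon\le1$ and $\delta\le 1/m$ polynomially small in $m$. For $m\le N\le \mathrm{poly}(m)$, the best error that can be promised to a query disjoint from all earlier ones is $2^{\Theta(\sqrt{\log m})}$, against $O(1)$ without query privacy. The lower bound holds for every differentially private system. The upper bound is attained by QuietTraX, a data-independent gate in front of UniTraX that hides the budget history and never drops records. We also determine the budget overhead for $N\le 2^{m^c}$ and up to $m^c$ uses per point, for a small constant $c$.

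## 1 Introduction

A differentially private database with one global budget charges every record for every query. ProPer [9] and UniTraX [19] charge only the records that a query selects. Munz et al. [19] make the resulting benefit a design goal: however heavily one region of the parameter space has been queried, disjoint regions must stay usable. UniTraX meets this goal by recording the budget consumed at every point of the space and rejecting any query that covers an exhausted point.

These decisions reveal nothing about the records, but they do reveal the queries. Suppose Alice spends the budget of a group of patients that she considers a promising market. Her competitor Bob can read this group off the public history. If the history is hidden, he finds the group by watching which of his own queries are rejected. Under ProPer, he watches which of his counts collapse. A global budget with a fixed charge per query has no such channel.

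We ask how much of the benefit of per-record budgets survives when queries, too, must be private. Call a query *fresh* if it is disjoint from all earlier queries. We want fresh queries to be answered accurately, whatever has happened elsewhere. We also want the answers to all other queries, taken together, to be differentially private with respect to any one query. This is the one-query-to-many-analyst privacy of Hsu et al. [15].

The difficulty is that one large query may overlap with all later ones. It must count towards the budget of every point it covers, yet it may noticeably influence only a few decisions. Standard tools resolve this conflict at a polynomial cost. We show that the true cost lies strictly between polylogarithmic and polynomial.

Our contributions are as follows, for constant $\varepsilon$, polynomially small $\delta$, and queries that are arbitrary subsets of the parameter space, as in the formal model of [19].

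1. A construction, QuietTraX, that answers fresh queries with error $2^{O(\sqrt{\log m})}$ when there are $m$ queries and $N=\mathrm{poly}(m)$ points. Records keep pure differential privacy. Every reply is an unbiased count or an explicit rejection.
2. A lower bound of $2^{\Omega(\sqrt{\log m})}$ for $N\ge m$. It covers all private systems, including those that inspect the data, drop records or correlate their noise.
3. Matching bounds in the exponent for the budget overhead with larger spaces and with $k$ uses per point, in the range given in Sect. 4.2.

Sect. 2 compares the available systems and Sect. 3 explains the ideas. Sect. 4 gives the model and the theorems, which are proved in Sects. 5 and 6. Sect. 7 covers related work and Sect. 8 lists open questions.

## 2 System Comparison

Figure 1 compares the error on fresh queries for $m\le N\le\mathrm{poly}(m)$.

| System | Drops records silently | Query privacy | Error |
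|---|---|---|---|
| Global budget | no | perfect | $\tilde O(\sqrt m)$ |
| ProPer | yes | none | $O(1)$ |
| UniTraX | no | none | $O(1)$ |
| Noisy budget test | no | $(\varepsilon,\delta)$ | $\tilde O(m^{1/4})$ |
| **QuietTraX** | no | $(\varepsilon,\delta)$ | $2^{O(\sqrt{\log m})}$ |
| **Any system** | allowed | $(\varepsilon,\delta)$ | $2^{\Omega(\sqrt{\log m})}$ |

**Fig. 1.** Error on fresh queries

*Global Budget.* Each query receives independent Gaussian noise, calibrated for $m$ queries. No answer depends on another query, and disjointness brings no benefit.

*ProPer and UniTraX.* A fresh query can spend the entire budget of its points. Later replies expose those points.

*Noisy Budget Test.* The natural repair of UniTraX computes the largest number of earlier queries that cover a point of the new query, adds noise, and compares the result with a threshold. Composition over $m$ tests calls for noise $\tilde O(\sqrt m)$. A point may then be used $\tilde O(\sqrt m)$ times, and Gaussian answers have error $\tilde O(m^{1/4})$.

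*QuietTraX.* An earlier query pays only for the rejections in which it takes part. Once it has paid enough, it moves to a ledger that causes fewer rejections.

## 3 Design Overview

*Threat Model.* The system is trusted. The record adversary controls all analysts. The query adversary knows the database, chooses all queries but one, and sees every reply except the reply to that query. Accounts are free, so the system cannot rely on analyst identities.

*Goals.* We keep the record privacy and utility goals of UniTraX, with uniform initial budgets, and add query privacy. Our construction also keeps the guarantee that an answer covers all selected records. It withdraws the interface for reading the history, which reveals queries outright.

*The Gate.* A past query is represented by a *ticket*, which sits on one of $L$ levels. On each level, a point has a price that grows with the number of tickets covering it. A new query is tested level by level. If it is expensive on some level, it is rejected, and a few of its points are sampled in proportion to their prices. Only tickets on that level that contain a sampled point are charged. A ticket that has been charged often is promoted.

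Two features ensure that few levels suffice. First, a query rejected on level $\ell$ still leaves a ticket on the lower levels. Repeated attempts therefore come to be rejected on account of each other, which spares level $\ell$. Second, the price thresholds grow as in Pascal's triangle. This leaves room for tickets that were admitted long ago and are then promoted all at once.

*The Limit.* A query cannot influence many later decisions. An attacker can therefore neutralize it by asking many look-alike queries that overlap with it, and then continue inside a random one of them. Suppose he has a procedure that gets $K$ queries on the same records answered. Running it among $\mathrm{poly}(K)$ look-alikes gives a procedure that gets $2K$ answered. Thus $L$ doublings take $2^{O(L^2)}$ queries.

## 4 Formal Description and Results

### 4.1 Formal Model

*Database and Queries.* The parameter space is a set $X$ of $N$ points. A database is a set $D\subseteq X$. A query is a set $q\subseteq X$, with true answer $|q\cap D|$. In a sequence, $q_t$ is *$k$-fresh* if each of its points lies in fewer than $k$ of $q_1,\dots,q_{t-1}$. Rejected queries count here as well.

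*Systems.* A system is a randomized online algorithm with access to $D$. In round $t\le m$ it receives $q_t$ and returns $a_t\in\mathbb R\cup\{\mathsf{reject}\}$. It is *$(k,\alpha)$-useful* if, for every database and every fixed query sequence, each $k$-fresh query is answered within $\alpha$ of its true answer with probability at least $0.95$.

*Gates.* A gate is a randomized online algorithm that sees only the queries and admits or rejects each. It is *$k$-live* if, in every fixed sequence, each $k$-fresh query is admitted with probability at least $0.95$. It has *capacity* $K$ if no point ever lies in more than $K$ admitted queries. The budget check of UniTraX is a $k$-live gate of capacity $k$, so $K/k$ measures the budget overhead.

### 4.2 Privacy Properties and Main Theorems

Two distributions are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$.

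**Definition 1 (Record privacy).** *A system is $(\varepsilon,\delta)$-record-private if the views of any adaptive analyst on two databases that differ in one record are $(\varepsilon,\delta)$-close.*

**Definition 2 (Query privacy, after [15]).** *Fix a database and a round $s$. An adaptive adversary chooses all queries, except that in round $s$ it names two candidates $q^0,q^1$. In world $b$, the query $q^b$ is submitted. The adversary sees all replies except that of round $s$. A system or gate is $(\varepsilon,\delta)$-query-private if the views in the two worlds are always $(\varepsilon,\delta)$-close.*

*Parameters.* We write $\log$ for the binary logarithm. Fix $\varepsilon\in(0,1]$ and $\zeta\ge1$, and let $c=1/2000$. Both theorems assume that $m$ is sufficiently large and
$$\delta=m^{-\zeta},\qquad m\le N\le 2^{m^c},\qquad 1\le k\le m^c.$$
Implied constants depend only on $\varepsilon$ and $\zeta$. Put
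$$\rho=\log\frac{2\log N}{\log m},\qquad G=\log k+\sqrt{\rho\log m},\qquad \Phi=\frac{\rho\log m}{G}.$$
The assumptions give $1\le\rho\le c\log m$ and $\sqrt{\log m}\le G\le(\log m)/40$.

**Theorem 1 (Construction).** *There is an $(\varepsilon,\delta)$-query-private, $k$-live gate of capacity $k\,2^{O(\Phi)}$. It yields $(\varepsilon,\delta)$-query-private, $(k,\alpha)$-useful systems in which every answer is the true count plus independent centered noise, with*

- *$\alpha=k\,2^{O(\Phi)}$ under $(\varepsilon,0)$-record privacy, or*
- *$\alpha=\sqrt{k\log m}\;2^{O(\Phi)}$ under $(\varepsilon,\delta)$-record privacy.*

**Theorem 2 (Lower bound).** *The following hold even if privacy is required only for non-adaptive query sequences.*

*(a) Every $(\varepsilon,\delta)$-query-private, $k$-live gate has capacity at least $0.94\,k\,2^{\Phi/240}$.*

*(b) Every $(\varepsilon,\delta)$-query-private, $(\varepsilon,\delta)$-record-private, $(k,\alpha)$-useful system has $\alpha=\Omega(\sqrt k\,2^{\Phi/480})$.*

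The optimal budget overhead is therefore $2^{\Theta(\Phi)}$. For $k=1$, the optimal overhead and the optimal error are both
$$2^{\Theta\left(\sqrt{\log m\,\cdot\,\log(2\log N/\log m)}\right)}.$$
At the other end, $k=\lfloor m^c\rfloor$, the optimal overhead is $(2\log N/\log m)^{\Theta(1)}$.

## 5 Construction

### 5.1 The Gate

*Parameters.* Let $\beta\ge2$ be a parameter chosen in Sect. 5.4, and let $\delta_0=\delta/20$. Define
$$L=\lceil\log_\beta(m/\delta_0)\rceil,\quad \Lambda=\lceil\log_\beta 8N\rceil,\quad h=\lceil\log(mL/\delta_0)\rceil,\quad \Gamma=2\binom{L+\Lambda}{L},$$
$$g=\max\{k,\lceil7000\,h^9\beta^3\Gamma^5/\varepsilon^2\rceil\},\qquad K=g\Gamma,\qquad \theta=\frac1{9\beta^2\Lambda L\Gamma hK}.$$
Note that $L,\Lambda\le\Gamma$.

*Prices.* For $1\le\ell\le L$ and $0\le\lambda\le\Lambda$, define thresholds by
$$J(\ell,0)=0,\qquad S(\ell,\lambda)=\sum_{i=1}^{\ell}J(i,\lambda),\qquad J(\ell,\lambda+1)=S(\ell,\lambda)+2g.$$
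With $S(0,\lambda)=0$, the array $S+2g$ satisfies Pascal's rule and has boundary value $2g$. Hence $S(\ell,\lambda)=2g\big(\binom{\ell+\lambda}{\ell}-1\big)\le K$.

Let $\omega_\lambda=\beta^\lambda/(4N)$, so that $\omega_\Lambda\ge2$. The nondecreasing price function $\varphi_\ell$ is defined as follows.

- For $\lambda<\Lambda$, it equals $\omega_\lambda$ on $[J(\ell,\lambda),\,S(\ell,\lambda)+g]$.
- Over the next $g$ steps, it grows by a factor $\beta^{1/g}$ per step, reaching $\omega_{\lambda+1}$ at $J(\ell,\lambda+1)$.
- From $J(\ell,\Lambda)$ on, it equals $\omega_\Lambda$.

Thus $\ln\varphi_\ell$ is Lipschitz with constant $(\ln\beta)/g$.

*State.* The ticket of round $s$ consists of the set $q_s$, a current level and a *ceiling* $r_s$. Initially there are no tickets. Let $d_\ell(x)$ be the number of tickets on level $\ell$ that contain $x$. Put $w_\ell(x)=\varphi_\ell(d_\ell(x))$ and $w_\ell(q)=\sum_{x\in q}w_\ell(x)$.

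*Execution.* Round $t$ has four steps.

(Test) For $\ell=1,\dots,L$, draw an outcome from $\{\mathsf{pass}\}\cup q_t^h$ with probability proportional to its weight. The weight of $\mathsf{pass}$ is $1$, and the weight of $(x_1,\dots,x_h)$ is $\prod_iw_\ell(x_i)$. Stop at the first tuple, which we call an *alarm*, and let $r_t$ be its level. If all tests pass, let $r_t=L+1$.

(Promote) An alarm on level $\ell$ *hits* each ticket on level $\ell$ that contains one of its points. Each hit ticket moves up one level, independently with probability $\theta$. A ticket that reaches its ceiling is discarded.

(Insert) If $r_t>1$, put a ticket for $q_t$ with ceiling $r_t$ on level 1.

(Decide) Admit $q_t$ if $r_t=L+1$ and each of its points lies in fewer than $K$ previously admitted queries.

The last condition is the budget check of UniTraX, and it makes the capacity $K$ unconditional. The *unchecked gate* omits this condition. We first show that the two gates almost always agree.

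### 5.2 Bounding the Consumption

A test with $W=w_\ell(q_t)$ raises an alarm with probability $W^h/(1+W^h)$. It *errs* if it passes although $W\ge2$, or raises an alarm although $W\le1/2$. Each test errs with probability at most $2^{-h}$. The probability of any error in the execution is thus at most $mL2^{-h}\le\delta_0$.

**Lemma 1.** *Consider an initial sequence of rounds without errors. Let $n_\ell$ be the number of promotions from level $\ell$ in these rounds, including discards, and let $n_0=m$.*

1. *If $q_s$ passed tests $1,\dots,\ell$, then at most $2\ell/\omega_\lambda$ points $x\in q_s$ had $\sum_{i\le\ell}d_i(x)\ge S(\ell,\lambda)$ at the start of round $s$. For $\lambda=\Lambda$ there are no such points.*
2. *At any time, each point lies in at most $K$ tickets whose level is at most $\ell$ and whose ceiling exceeds $\ell$. In particular, $d_\ell(x)\le K$.*
3. *At most $2\ell n_{\ell-1}/(g\omega_\lambda)$ points ever have $d_\ell(x)\ge S(\ell,\lambda)+g$.*

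*Proof.* (1) Such a point has $d_i(x)\ge J(i,\lambda)$ for some $i\le\ell$, and so $w_i(x)\ge\omega_\lambda$. The claim follows from $w_i(q_s)<2$ for all $i\le\ell$, and from $\omega_\Lambda\ge2$.

(2) The youngest of these tickets passed tests $1,\dots,\ell$. Tickets only move up, so on arrival it found all the others on levels at most $\ell$. By (1), there are fewer than $S(\ell,\Lambda)\le K$ others.

(3) Suppose $x$ lies in at least $S(\ell,\lambda)+g$ tickets on level $\ell$ at some time. Each of the $g$ youngest passed tests $1,\dots,\ell$, and on arrival found at least $S(\ell,\lambda)$ of the others on levels at most $\ell$. So $x$ is counted in (1) for at least $g$ tickets that visit level $\ell$. At most $n_{\ell-1}$ tickets visit that level, and double counting gives the bound. ∎

**Lemma 2.** *In the setting of Lemma 1, the number $A_\ell$ of alarms on level $\ell$ is at most $9\beta\Lambda L\Gamma\,n_{\ell-1}$.*

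*Proof.* For $\ell=1$ this follows from $A_1\le m$. For $\ell\ge2$, each alarm creates a ticket with ceiling $\ell$. At most $n_{\ell-1}$ of these have been discarded. Let $U$ be the set of the remaining ones. By Lemma 1(2) for level $\ell-1$, each point lies in at most $K$ tickets of $U$.

Let $\psi(x)$ be the maximum of $w_\ell(x)-\omega_0$ over these rounds. Each query in $U$ had price above $1/2$ at its alarm, and $N\omega_0=1/4$. The sum of $\psi$ over its points therefore exceeds $1/4$, which gives $|U|\le4K\sum_x\psi(x)$.

If $d_\ell(x)$ never reaches $g$, then $\psi(x)=0$. Otherwise $\psi(x)\le\omega_{\lambda+1}$, where $\lambda<\Lambda$ is the largest index for which $d_\ell(x)$ reaches $S(\ell,\lambda)+g$. By Lemma 1(3),
$$\sum_x\psi(x)\le\sum_{\lambda<\Lambda}\omega_{\lambda+1}\frac{2Ln_{\ell-1}}{g\omega_\lambda}=\frac{2\beta\Lambda Ln_{\ell-1}}{g}.$$
Hence $A_\ell\le n_{\ell-1}+|U|\le(1+8\beta\Lambda L\Gamma)n_{\ell-1}$. ∎

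**Lemma 3.** *For any adaptive choice of queries, with probability at least $1-2\delta_0$, no point lies in more than $K$ queries admitted by the unchecked gate.*

*Proof.* Count alarms and promotions in the rounds before the first round with an error. Whether a round is counted is determined before its promotion coins are tossed. By Lemma 1(2), an alarm in such a round hits at most $hK$ tickets. Lemma 2 gives
$$\mathbb E\,n_\ell\le hK\theta\;\mathbb E A_\ell\le\mathbb E\,n_{\ell-1}/\beta,$$
so $\mathbb E\,n_L\le m\beta^{-L}\le\delta_0$. With probability at least $1-2\delta_0$, there is thus no error and no promotion from level $L$. In that case every admitted query keeps its ticket, and Lemma 1(2) with $\ell=L$ applies. ∎

### 5.3 Query Privacy

The next lemma is a form of the known principle that only outcomes involving an individual need to be charged to that individual [5, 12, 17]. We prove the version we need.

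**Lemma 4.** *Let $P,Q$ be laws of outcome sequences of bounded length. Suppose that after every prefix, the law of the next outcome satisfies $P(o)\propto Q(o)e^{f(o)}$, where $|f|\le\gamma$ and $f=0$ outside a set of* costly *outcomes. Both $f$ and this set may depend on the prefix. Suppose every sequence has at most $C$ costly outcomes. Then for $\kappa\ge1$ with $\kappa\gamma\le1/4$ and every event $E$,*
$$P(E)\le e^\varepsilon Q(E)+\exp(-\kappa\varepsilon+3\kappa^2\gamma^2C).$$

*Proof.* Let $\tau=3\kappa^2\gamma^2$. In one step, let $I$ indicate a costly outcome. The log-likelihood ratio of the step is $\xi=f+\ln\mathbb E_Pe^{-f}$. Using $z\le e^{z-1}$,
$$\mathbb E_Pe^{\kappa\xi-\tau I}=\mathbb E_P[e^{\kappa f-\tau I}]\,(\mathbb E_Pe^{-f})^\kappa\le\exp\mathbb E_P\big[e^{\kappa f-\tau I}-1+\kappa(e^{-f}-1)\big].$$
The last integrand vanishes if $I=0$. If $I=1$, put $y=\kappa f$, so that $|y|\le1/4$. Then $\kappa(e^{-f}-1)\le-y+y^2$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we also have $\ln(1+y-y^2)\ge y-3y^2\ge y-\tau$. So the integrand is at most $0$.

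Iterating over the steps gives $\mathbb E_P\exp(\kappa\sum\xi)\le e^{\tau C}$. By Markov's inequality, $\sum\xi>\varepsilon$ has $P$-probability at most $e^{-\kappa\varepsilon+\tau C}$. All other sequences satisfy $P\le e^\varepsilon Q$. ∎

**Lemma 5.** *The unchecked gate is $(\varepsilon,5\delta_0)$-query-private.*

*Proof.* Fix the adversary's coins. Run both worlds with the same randomness before round $s$, and independently in round $s$. Call a ticket *special* if it is the ticket of round $s$ or is promoted in round $s$ in either world. All other tickets, including future ones, are *ordinary*.

An error before round $s$ has probability at most $\delta_0$. Without one, round $s$ hits at most $hK$ tickets in each world. It promotes $h$ or more of them with probability at most $(hK\theta)^h\le2^{-h}\le\delta_0$. So except with probability $3\delta_0$, there are fewer than $2h$ special tickets.

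For each special ticket and each level, draw in advance the number of further hits that will promote it from that level. These waiting times are independent geometric variables, and we use the same ones in both worlds. The probability that one exceeds $\lceil2h/\theta\rceil\le3h/\theta$ is at most $2hLe^{-2h}\le L2^{-h}\le\delta_0$. Also draw in advance a promotion coin for each ordinary ticket and each later round, again shared by the worlds.

Condition on all these choices, outside the bad events of total probability $4\delta_0$. Only the outcomes of later tests remain random. By induction, a prefix of these outcomes determines the adversary's view, the next query and all ordinary tickets, identically in both worlds. It also determines the special tickets in each world.

Call an outcome costly if it hits a special ticket in at least one world. Every sequence has at most
$$C=2\cdot2h\cdot L\cdot\frac{3h}{\theta}=108\beta^2\Lambda L^2\Gamma^2h^3g$$
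costly outcomes. An outcome that is not costly has the same weight in both worlds. Each $d_\ell(x)$ differs by at most $2h$ between the worlds, so the logarithm of any outcome's weight differs by at most $\gamma=2h^2(\ln\beta)/g$.

Take $\kappa=h/\varepsilon$. Since $\ln^2\beta\le\beta$ and $L,\Lambda\le\Gamma$,
$$\kappa^2\gamma^2C=\frac{432\,h^9\beta^2(\ln\beta)^2\Lambda L^2\Gamma^2}{\varepsilon^2g}\le\frac{432}{7000}<\frac1{16}.$$
In particular $\kappa\gamma\le1/4$. Lemma 4 applies in both directions, with additive term at most $e^{-h+3/16}\le2^{-h}\le\delta_0$. Averaging over the conditioning and adding the bad events proves the lemma. ∎

### 5.4 Proof of Theorem 1

*Query Privacy.* By Lemma 3, adding the budget check changes the view in each world by at most $2\delta_0$ in total variation. The gate is therefore query-private with additive term $5\delta_0+2(1+e)\delta_0\le\delta$.

*Liveness.* If $q_t$ is $k$-fresh, then $d_\ell(x)<k\le g$ for all $\ell$ and all $x\in q_t$. Its price is at most $N\omega_0=1/4$ on every level, and it passes the budget check. It is thus admitted with probability at least $1-\delta_0$.

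*Capacity.* Choose $\beta=2^{G/8}$. Then $8(\log m)/G\le L=O((\log m)/G)$, and $\Lambda\le16(\log N)/G+1\le2^\rho L+1$. Hence
$$\Gamma\le2\big(e(L+\Lambda)/L\big)^L=2^{O(\rho L)}=2^{O(\Phi)}.$$
Since $h=O(\log m)$ and $G\ge\sqrt{\log m}$, we have $7000h^9\beta^3/\varepsilon^2\le2^{G/2}$ for large $m$. If $\log k\ge\sqrt{\rho\log m}$, then $G/2\le\log k$. Otherwise $G/2\le\sqrt{\rho\log m}\le2\Phi$. In both cases $K=g\Gamma=k\,2^{O(\Phi)}$.

*Answers.* Answer each admitted query with its true count plus fresh noise. A query adversary can simulate these answers from $D$ and the gate's decisions, so query privacy is preserved.

For record privacy, fix the coins of the gate and the analyst. On every transcript, a record affects at most $K$ answers. Laplace noise of scale $K/\varepsilon$ thus gives $(\varepsilon,0)$-record privacy, as in [19], and $\alpha=4K/\varepsilon$.

Alternatively, use Gaussian noise of variance $\sigma^2=4K\ln(1/\delta)/\varepsilon^2$, with individual accounting as in [10]. The privacy loss $\xi$ of an affected answer has conditional moment $\mathbb Ee^{\kappa\xi}=e^{\kappa(\kappa+1)/(2\sigma^2)}$. For $\kappa=2\ln(1/\delta)/\varepsilon\ge1$, the total loss therefore exceeds $\varepsilon$ with probability at most $e^{-\kappa\varepsilon+K\kappa^2/\sigma^2}=\delta$. This gives $(\varepsilon,\delta)$-record privacy and $\alpha=3\sigma$. ∎

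## 6 Lower Bound

Fix a gate or a system as in Theorem 2. A query *succeeds* if it is admitted (for a gate) or answered within $\alpha$ (for a system).

We build query sequences on abstract sets of at most $N$ points. To run such a sequence, map its points into $X$ by a uniformly random injection, and choose $D\subseteq X$ uniformly and independently. Let $p(Q)$ be the probability that the last query of the sequence $Q$ succeeds. Three facts are immediate.

- The value $p(Q)$ does not change when points are renamed.
- Since replies are given online, the $t$-th query of $Q$ succeeds with probability $p(Q_{\le t})$.
- If the last query of $Q$ is $k$-fresh, then $p(Q)\ge0.95$.

### 6.1 The Influence of One Query

**Lemma 6.** *Let $\sigma\in\{\pm1\}^{2M}$ be uniform among the vectors with sum zero. Let $Q^\sigma$ be sequences of a common length at most $m$, on a common set of at most $N$ points, that agree outside position $s$. For any fixed positions $t_1,\dots,t_{2M}\ne s$,*
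$$\mathbb E_\sigma\Big[\frac1M\sum_i\sigma_i\,p(Q^\sigma_{\le t_i})\Big]\le\nu:=e\sqrt{2/M}+\delta.$$

*Proof.* Fix the injection and $D$. Let $Y_i$ indicate success at position $t_i$. It is a function of $a_{t_i}$ that does not depend on $\sigma$. Put $F=\max\{0,\frac1M\sum_i\sigma_iY_i\}\in[0,1]$.

For each $\sigma$, query privacy gives $\mathbb EF\le e\,\mathbb E'F+\delta$, where $\mathbb E'$ refers to the run in which query $s$ is empty. In that run $Y$ is independent of $\sigma$. Distinct coordinates of $\sigma$ are negatively correlated, so averaging over $\sigma$ gives $\mathbb E'(\sum_i\sigma_iY_i)^2\le2M$. Hence $\mathbb E'F\le\sqrt{2/M}$ on average over $\sigma$. ∎

### 6.2 Getting Many Overlapping Queries Answered

Let $Z$ be a finite set and $\mu$ a distribution on tuples $A=(A_1,\dots,A_n)$ of subsets of $Z$.

**Definition 3 (Carrier).** *A carrier for $\mu$ consists of a fixed ground set $V\supseteq Z$ and a random sequence $\mathcal C$ of subsets of $V\setminus Z$, of fixed length, with random marked positions $t_1<\dots<t_n$. Write $\mathcal C[A]$ for the sequence obtained by adding $A_j$ to the query at position $t_j$, for each $j$.*

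*The carrier has* loss *$\eta$ if, for $A\sim\mu$ independent of $\mathcal C$,*
$$\mathbb E\;p(\Pi,\mathcal C[A]_{\le t_j})\ge0.95-\eta$$
*for every $j$ and every fixed prefix $\Pi$ that avoids $V$. Here $\Pi$ and the carrier together may use at most $m$ queries and $N$ points.*

The carrier may depend on $\mu$ but not on $A$. Changing one $A_j$ therefore changes only one query.

**Lemma 7.** *Let $R\ge2$, $L\ge1$ and $M\ge1$ be integers. Put $K_\ell=kR^\ell$ and $b=K_LM$. For $0\le\ell\le L$, every distribution on $K_\ell$-tuples of subsets of any finite set $Z$ has a carrier with*
$$\text{length}\le k(Rb)^\ell,\qquad|V|\le(Rb^R)^\ell|Z|,\qquad\text{loss }\eta_\ell=(K_1+\dots+K_\ell)\nu.$$

*Proof.* For $\ell=0$, take $k$ empty queries, all marked. Each $A_j$ is then $k$-fresh. Now let $\ell\ge1$. Split the indices $1,\dots,K_\ell$ into consecutive blocks $I_1,\dots,I_R$ of size $K_{\ell-1}$. Let $U_i=(i-1)K_{\ell-1}$ be the number of indices before $I_i$.

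*The Tree.* Take a tree of depth $R$ in which each node of depth $i-1$ has $(U_i+1)M\le b$ children. Give each leaf $z$ its own copy $Z_z$ of $Z$. For a node $v$, let $Z_v$ be the union of the copies in its subtree. Make the following random choices, each with fresh randomness.

- At each node of depth $i-1$, give the children labels $u(\cdot)\in\{0,\dots,U_i\}$, uniformly subject to each label being used $M$ times.
- At each leaf $z$, draw $A^z\sim\mu$ on $Z_z$.
- Let $v_0$ be the root, and choose $v_i$ uniformly among the children of $v_{i-1}$ with the top label $U_i$.

For a node $v$ of depth $i\ge1$ and $j\in I_i$, define $B_j(v)\subseteq Z_v$ as follows. It is the union of $A_j^z$ over those leaves $z$ in the subtree of $v$ for which every node after $v$ on the path from $v$ to $z$ has label at least $j$.

The tuple $B(v)=(B_j(v))_{j\in I_i}$ depends only on the labels strictly below $v$ and the leaf samples in its subtree. By induction, its distribution has a carrier $\mathcal C_v$ of loss $\eta_{\ell-1}$. Draw these carriers independently of each other and of the choices above. Each uses its own new points outside $Z_v$.

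*The Sequence.* There are $R$ stages. Stage $i$ submits $\mathcal C_v[B(v)]$ for all children $v$ of $v_{i-1}$, in a fixed order. The marked positions are those of $\mathcal C_{v_1},\dots,\mathcal C_{v_R}$. The length is at most $Rb\cdot k(Rb)^{\ell-1}$. The ground sets of all carriers at one depth have total size at most $(Rb^R)^{\ell-1}b^R|Z|$, and there are $R$ depths. This proves the size bounds.

Points of $Z_{v_R}$ occur only in marked queries. For $j\in I_i$, all nodes after $v_i$ on the chosen path have label at least $j$, so $B_j(v_i)\cap Z_{v_R}=A_j^{v_R}$. The sample $A^{v_R}$ has law $\mu$ given all the other choices. We regard the copy at one fixed leaf as $Z$ and exchange its names with those of $Z_{v_R}$. The sequence then has the form $\mathcal C[A]$ required by Definition 3. Renaming does not affect $p$, so we analyze the sequence before the exchange.

*The Loss.* Fix $\Pi$ and $j\in I_i$, and condition on $v_0,\dots,v_{i-1}$. For a child $v$ of $v_{i-1}$, let $p_v$ be the value of $p$ on $\Pi$ followed by the sequence up to the query of $\mathcal C_v$ that carries $B_j(v)$. For $0\le r\le U_i$, put
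$$P_r=\mathbb E\Big[\frac1M\sum_{v:\,u(v)=r}p_v\Big],$$
where $v$ ranges over the children of $v_{i-1}$. The first $i$ stages do not depend on which top-labelled child is chosen as $v_i$. The quantity to bound is therefore $P_{U_i}$.

Consider first a child $v$ with $u(v)=0$. No query before the block $\mathcal C_v[B(v)]$ meets the ground set of $\mathcal C_v$. Nor does any of them depend on $\mathcal C_v$ or on the choices that determine $B(v)$. Conditioning on these earlier queries and applying the induction hypothesis gives $P_0\ge0.95-\eta_{\ell-1}$.

Next let $1\le r\le U_i$. Condition on the set of $2M$ children with labels in $\{r-1,r\}$, and on all randomness of the first $i$ stages except the split of this set between the two labels. The split is uniform and balanced. For these children, the condition $u(v)\ge j'$ depends on the split only when $j'=r$. So the only query in the first $i$ stages that depends on the split is the marked query with index $r$, which belongs to an earlier stage. Lemma 6, with sign $+1$ for label $r-1$, gives $P_{r-1}-P_r\le\nu$.

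Summing over $r$ yields $P_{U_i}\ge0.95-\eta_{\ell-1}-K_\ell\nu=0.95-\eta_\ell$. ∎

### 6.3 Proof of Theorem 2

*Parameters.* Choose
$$R=\max\Big\{2,\Big\lfloor\frac{\log N}{\log m}\Big\rfloor\Big\},\qquad L=\Big\lfloor\frac{\log m}{40G}\Big\rfloor,\qquad n=kR^L,\qquad M=(1600n)^2.$$
Then $\rho/3\le\log R\le\rho$ and $L\ge\max\{1,(\log m)/(80G)\}$. Since $\Phi\le\sqrt{\rho\log m}$, it follows that
$$k\,2^{\Phi/240}\le n\le k\,2^{\Phi/40}\le2^G.$$
Also $n\to\infty$ with $m$, because $\max\{\log k,2\Phi\}\ge\sqrt{\log m}$.

For large $m$ we have $b=nM\le(140n)^3\le2^{6G}$ and $R\le n\le2^G$. If $|Z|\le n$, the carrier of Lemma 7 for $\ell=L$ thus has length at most $2^{8GL}\le m$, and uses at most $2^{8GLR}\le m^{R/5}\le N$ points. As $\delta\le1/m\le1/(400n)$, we have $\nu\le1/(200n)$. The loss is at most $2n\nu\le0.01$. With the empty prefix, each of the $n$ marked queries therefore succeeds with probability at least $0.94$.

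*Part (a).* Let $Z$ be a single point and $A_j=Z$ for all $j$. In expectation, this point lies in at least $0.94n$ admitted queries.

*Part (b).* We finish with a reconstruction argument in the style of [6, 7]. Let $|Z|=n$, and let $A_1,\dots,A_n$ be independent uniform subsets of $Z$. Identify points with their images in $X$, and let $x\in\{0,1\}^Z$ be the indicator vector of $D\cap Z$.

The attacker knows the queries and $D\setminus Z$. From each marked answer he subtracts the contribution of $D\setminus Z$, which leaves an estimate of $\sum_{z\in A_j}x_z$. He outputs any $x'\in\{0,1\}^Z$ that matches at least $2n/3$ of the estimates within $\alpha$, or an arbitrary vector if there is none. Rejections count as mismatches. By Markov's inequality, $x$ itself qualifies with probability at least $1-3\cdot0.06=0.82$. In that case $y=x-x'$ satisfies
$$\Big|\sum_{z\in A_j}y_z\Big|\le2\alpha\quad\text{for at least }n/3\text{ indices }j.\tag{1}$$

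Suppose that $4\alpha+1\le\sqrt n/8000$. Fix $y\in\{-1,0,1\}^Z$ with $w\ge n/20$ nonzero entries. Each sum in (1) is a shifted binomial variable that takes any one value with probability at most $1/\sqrt w$. It lies in $[-2\alpha,2\alpha]$ with probability at most $(4\alpha+1)\sqrt{20/n}\le12^{-3}$. By a union bound over $y$ and the index set, some such $y$ satisfies (1) with probability at most $3^n2^n12^{-n}\le0.01$.

The expected fraction of coordinates that the attacker recovers is therefore at least $0.81\cdot0.95>0.76$. On the other hand, each $x_z$ is a uniform bit, independent of the queries and of the rest of $D$. Record privacy limits the probability of guessing it to $(e^\varepsilon+\delta)/(1+e^\varepsilon)<0.74$. This is a contradiction. Hence $4\alpha+1>\sqrt n/8000$, and $\alpha=\Omega(\sqrt k\,2^{\Phi/480})$. ∎

## 7 Related Work

Ebadi et al. [9] introduced per-user budget tracking, and Munz et al. [19] moved it from records to points of the parameter space. Feldman and Zrnic [10] extended individual accounting to Rényi privacy. These works protect records only. Haeberlen et al. [13] showed that a budget can be a side channel, in their case one that leaks data. Pujol et al. [20] study how online analysts can share a budget fairly, without hiding their queries.

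Dwork et al. [8] introduced privacy for the analyst. Hsu et al. [15] defined the variant used here. For a fixed sequence of online linear queries on $n$ records, they obtain normalized error $\tilde O(n^{-2/5})$, which is $\tilde O(n^{3/5})$ in counts. Cohen et al. [4] recently proved a normalized lower bound of $\Omega(n^{-1/4})$ for a different variant, which hides the entire workloads of all other analysts from one analyst. This line of work demands accuracy on every query, where error polynomial in $n$ is unavoidable. Our requirement concerns fresh queries, and the error in Theorem 1 does not depend on the number of records. We know of no earlier subpolynomial upper bound or superconstant lower bound for this requirement.

A query-private gate is a jointly private online packing algorithm in the sense of [14]. Huang and Zhu [16] show that near-optimal jointly private packing with $N$ resources needs a supply of about $\sqrt N$ per resource. Publishing the consumption history meets a similar barrier. It amounts to releasing $N$ one-way marginals with the queries as rows, which requires $\tilde\Omega(\sqrt N)$ rows for constant normalized error [3]. QuietTraX avoids both barriers because it guarantees admission only to $k$-fresh queries and releases only decisions.

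Several of our ingredients are known. Exponential prices for admission control go back to Awerbuch et al. [1]. Our tests are instances of the exponential mechanism [18]. Charging only the individuals involved in an outcome is due to Gupta et al. [12] and was developed in [5, 11, 17]. We apply it with queries in the role of individuals. The threshold labels in Lemma 7 follow the fingerprinting code of Boneh and Shaw [2]. The new parts are the hierarchy of tickets with its accounting (Lemmas 1–3) and the recursive carriers (Lemma 7).

## 8 Conclusion and Future Work

UniTraX's guarantee for disjoint regions can be combined with privacy for single queries. Over polynomial-size spaces with at least $m$ points, the error on fresh queries becomes $2^{\Theta(\sqrt{\log m})}$. Silent record dropping does not improve this rate, since the lower bound permits it and the construction does without it.

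The results are asymptotic. The constants are large, and the gate as described takes time polynomial in $N$ and $m$. Three questions remain open. Our lower bound uses arbitrary subsets, and the cost for low-dimensional range queries may be smaller. Our gate needs $\delta>0$ for query privacy, and we do not know the rate for $\delta=0$. Finally, the constant in the exponent is undetermined.

## References

1. Awerbuch, B., Azar, Y., Plotkin, S.: Throughput-competitive on-line routing. In: FOCS (1993)
2. Boneh, D., Shaw, J.: Collusion-secure fingerprinting for digital data. IEEE Transactions on Information Theory 44(5) (1998)
3. Bun, M., Ullman, J., Vadhan, S.: Fingerprinting codes and the price of approximate differential privacy. In: STOC (2014)
4. Cohen, E., Dick, T., Kaplan, H., Kohen, R., Kulesza, A., Nissim, K., Stemmer, U.: Continual differential privacy versus retroactivity. arXiv:2611.39725 (2026)
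5. Cohen, E., Lyu, X.: The target-charging technique for privacy analysis across interactive computations. In: NeurIPS (2023)
6. Dinur, I., Nissim, K.: Revealing information while preserving privacy. In: PODS (2003)
7. Dwork, C., McSherry, F., Talwar, K.: The price of privacy and the limits of LP decoding. In: STOC (2007)
8. Dwork, C., Naor, M., Vadhan, S.: The privacy of the analyst and the power of the state. In: FOCS (2012)
9. Ebadi, H., Sands, D., Schneider, G.: Differential privacy: now it's getting personal. In: POPL (2015)
10. Feldman, V., Zrnic, T.: Individual privacy accounting via a Rényi filter. In: NeurIPS (2021)
11. Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Sealfon, A.: Individualized privacy accounting via subsampling with applications in combinatorial optimization. In: ICML (2024)
12. Gupta, A., Ligett, K., McSherry, F., Roth, A., Talwar, K.: Differentially private combinatorial optimization. In: SODA (2010)
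13. Haeberlen, A., Pierce, B.C., Narayan, A.: Differential privacy under fire. In: USENIX Security (2011)
14. Hsu, J., Huang, Z., Roth, A., Roughgarden, T., Wu, Z.S.: Private matchings and allocations. In: STOC (2014)
15. Hsu, J., Roth, A., Ullman, J.: Differential privacy for the analyst via private equilibrium computation. In: STOC (2013)
16. Huang, Z., Zhu, X.: Near optimal jointly private packing algorithms via dual multiplicative weight update. In: SODA (2018)
17. Kaplan, H., Mansour, Y., Stemmer, U.: The sparse vector technique, revisited. In: COLT (2021)
18. McSherry, F., Talwar, K.: Mechanism design via differential privacy. In: FOCS (2007)
19. Munz, R., Eigner, F., Maffei, M., Francis, P., Garg, D.: UniTraX: Protecting data privacy with discoverable biases. In: POST (2018)
20. Pujol, D., Sun, A., Fain, B., Machanavajjhala, A.: Multi-analyst differential privacy for online query answering. PVLDB 16(4) (2022)
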